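\documentclass[reqno,12pt]{amsart}

\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{microtype}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}

\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbS}{\mathbb{S}}
\newcommand{\bone}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\val}{val}

\title[Sharp correlation thresholds at the spectral edge]{Sharp correlation thresholds at the spectral edge of Gaussian symmetric matrices}
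\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $X_n$ be a centered Gaussian symmetric $n\times n$ matrix with off-diagonal variances $1$ and diagonal variances at most $2$, in which distinct entries have covariance at most $\rho_n$ in absolute value. Let $\lambda_1$ be the largest eigenvalue of $n^{-1/2}X_n$. Banerjee, Mukherjee and Pal proved that $\lambda_1\to2$ almost surely when $\rho_n=O(n^{-1-\eps})$ and all variances are $1$, and conjectured Tracy--Widom fluctuations. We prove that $n^{2/3}(\lambda_1-2)$ converges to the GOE Tracy--Widom law whenever $\rho_n=o(1/n)$. No weaker condition on $\rho_n$ guarantees even that $\lambda_1\to2$ in probability. We also characterise the sequences $\rho_n$ that guarantee almost sure convergence; for $\rho_n=c/(n\log n)$ the condition is $c\le1/2$. Finally, for $\rho_n=O(1/n)$ and $4\le r\le n$, we express $\lambda_1$ through the first $r$ principal components of $X_n$ and the expected square of the remainder, with expected error $O((\log r)^{-1/4})$ uniformly in $n$. In this regime we deduce a necessary and sufficient condition on the covariances for $\lambda_1\to2$ in probability.
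\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

For symmetric random matrices with independent entries, the edge of the spectrum is well understood. Under suitable moment assumptions the normalised largest eigenvalue converges to $2$ \cite{FK81,BY88}, and it fluctuates on the scale $n^{-2/3}$ according to the Tracy--Widom law \cite{TW96,Sos99,EYY12}.

Much of this theory has been extended to matrices whose correlations decay with the distance between the entries. We refer to \cite{Che17,EKS19} for bulk universality, to \cite{AC19,AEKS20} for edge universality, and to \cite{Rek22} for bounds on the operator norm. In these works the decay is summable, so the covariance matrix of the entries has bounded operator norm. The universality results also require it to be suitably non-degenerate.

A second line of work asks only that all correlations be bounded by one small number $\rho_n$. The covariance matrix of the entries may then be singular, and its norm may be of order $n^2\rho_n$. The semi-circle law for Gaussian matrices with $\rho_n\le1/n$ was obtained in \cite{CFK24}, and sample covariance matrices of this kind were studied in \cite{FH23}. Banerjee, Mukherjee and Pal \cite[Theorem 1]{BMP24} used high moments to show that the largest eigenvalue converges almost surely to $2$ if $\rho_n=O(n^{-1-\eps})$. They remarked that $\rho_n=O(n^{-1}(\log n)^{-\tau})$ with $\tau>4$ is enough, and that $\rho_n=O(1/n)$ is not. On the basis of simulations, they conjectured Tracy--Widom fluctuations for $\rho_n=O(n^{-1-\eps})$.

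General matrix concentration inequalities improve the power of the logarithm. Those of Bandeira, Boedihardjo and van Handel \cite{BBvH23} give the limit $2$ for $\rho_n=o(n^{-1}(\log n)^{-3})$. The recent inequality of Bandeira, Kunisky, Nizi\'c-Nikolac, Pesenti and Wang \cite[Theorem 1.5 and Proposition 1.3]{BKNPW26} gives it for
\[
    \rho_n=o\Big(\frac1{n\log n}\Big).
\]
This is the weakest sufficient condition that we know how to extract from the literature. These inequalities do not resolve the scale $n^{-2/3}$.

In this paper, we find the exact thresholds for Gaussian matrices. The Tracy--Widom law holds as soon as $\rho_n=o(1/n)$, and this condition is optimal (see Theorem~\ref{thm:tw}). In particular, the conjecture of \cite{BMP24} is true. Almost sure convergence has a different threshold, located at $\rho_n=1/(2n\log n)$ (see Theorem~\ref{thm:tail} and Corollary~\ref{cor:as}). For $\rho_n=O(1/n)$, where outliers may appear, we determine the largest eigenvalue to first order (see Theorem~\ref{thm:critical} and Corollary~\ref{cor:iff}).

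The work closest to the last result is that of Bandeira, Cipolloni, Schr\"oder and van Handel \cite{BCSvH24}, whose two-sided bounds we use. Their Theorem 2.7 extends the phase transition of \cite{BBP05} to a deterministic matrix of low rank perturbed by isotropic noise. In our setting the perturbation is random and has to be extracted from the covariance, the noise is not isotropic, and the error bound must not grow with the dimension.

\subsection{The model and the main result on the largest eigenvalue}
Let $\rho_n\in(0,1]$. Let $X_n=(X_{ij})$ be a real symmetric $n\times n$ matrix with centered, jointly Gaussian entries such that
\begin{equation}\label{eq:model}
\begin{gathered}
    \Var(X_{ij})=1\quad(i\ne j),\qquad \Var(X_{ii})\le2,\\
    |\bbE[X_{ij}X_{kl}]|\le\rho_n\quad\text{whenever }\{i,j\}\ne\{k,l\}.
\end{gathered}
\end{equation}
The joint law may be degenerate. We put $H_n=n^{-1/2}X_n$ and list eigenvalues in decreasing order. We write $W_n$ for a GOE matrix with off-diagonal variance $1/n$ and diagonal variance $2/n$. For each fixed $k$, the vector $(n^{2/3}(\lambda_j(W_n)-2))_{j\le k}$ converges in distribution to a vector $(\zeta_j)_{j\le k}$, and $\zeta_1$ has the GOE Tracy--Widom distribution function $F_1$ \cite{TW96,RRV11}.

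\begin{theorem}\label{thm:tw}
Suppose that \eqref{eq:model} holds with $n\rho_n\to0$. Then, for every fixed $k$,
\[
    \big(n^{2/3}(\lambda_j(H_n)-2)\big)_{j\le k}\xrightarrow{d}(\zeta_j)_{j\le k}.
\]
Conversely, if $n\rho_n\not\to0$, then there are matrices satisfying \eqref{eq:model} for which $\lambda_1(H_n)$ does not converge to $2$ in probability.
\end{theorem}

\begin{remark}
The proof interpolates between $H_n$ and $W_n$ and compares functions of the resolvent, in the spirit of the Green function comparison of \cite{EYY12}. It needs no local law for $H_n$. We use a single real spectral parameter above the spectrum, with a trace of the resolvent serving as a barrier, an idea familiar from \cite{BSS12}. The key observation is that three scalar functions of this resolvent bound their own derivatives along the interpolation, so the required a priori estimates can be built into the test function (see Proposition~\ref{prop:comparison}).
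\end{remark}

We turn to almost sure convergence. Set
\[
    h(\theta)=2\quad(\theta\le1),\qquad h(\theta)=\theta+\frac1\theta\quad(\theta>1),\qquad h(\infty)=\infty.
\]
The extremal case will be the equicorrelated model, a version of the test model of \cite[Remark 3]{BMP24}:
\begin{equation}\label{eq:equi}
    X_n=\sqrt{1-\rho_n}\,G_n+\sqrt{\rho_n}\,g\,\bone\bone^\top.
\end{equation}
Here $G_n$ is symmetric, and $g$ and the entries of $G_n$ on and above the diagonal are independent standard Gaussians.

\begin{theorem}\label{thm:tail}
Suppose that \eqref{eq:model} holds with $n^{-3/2}\ll\rho_n\ll n^{-1}$. Then, for every fixed $\theta>1$,
\[
    \limsup_{n\to\infty}\,n\rho_n\log\bbP\big(\lambda_1(H_n)\ge h(\theta)\big)\le-\frac{\theta^2}2.
\]
For the model \eqref{eq:equi}, the limit exists and equals $-\theta^2/2$.
\end{theorem}

\begin{corollary}\label{cor:as}
Let
\[
    s_*=\inf\Big\{s>0:\sum_n e^{-s/(n\rho_n)}<\infty\Big\}\in[0,\infty].
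\]

(a) If \eqref{eq:model} holds and $s_*<\infty$, then, for any coupling of the matrices $X_n$,
\[
    2\le\liminf_{n\to\infty}\lambda_1(H_n)\le\limsup_{n\to\infty}\lambda_1(H_n)\le h(\sqrt{2s_*})\quad\text{almost surely.}
\]

(b) For every sequence $(\rho_n)$, there are independent matrices satisfying \eqref{eq:model} with $\limsup_n\lambda_1(H_n)=h(\sqrt{2s_*})$ almost surely.

Thus \eqref{eq:model} guarantees $\lambda_1(H_n)\to2$ almost surely if and only if $s_*\le1/2$.
\end{corollary}

For $\rho_n=c/(n\log n)$ we have $s_*=c$. All the earlier sufficient conditions on $\rho_n$ mentioned above have $s_*=0$.

\subsection{The largest eigenvalue when the correlations are of order $1/n$}
Let $\bbS_n$ be the space of real symmetric $n\times n$ matrices, with inner product $\langle A,B\rangle=\Tr AB$ and norm $\|\cdot\|_F$. Diagonalising the covariance operator of $H_n$ on $\bbS_n$ gives the principal component expansion
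\begin{equation}\label{eq:pca}
    H_n=\sum_{a\ge1}g_aE_a.
\end{equation}
The $g_a$ are independent standard Gaussians, the deterministic matrices $E_a$ are mutually orthogonal, and $\mu_a=\|E_a\|_F^2$ is non-increasing and eventually zero. Define
\[
    A_r=\sum_{a\le r}g_aE_a,\qquad V_r=\bbE[(H_n-A_r)^2]=\sum_{a>r}E_a^2.
\]
For $A,V\in\bbS_n$ with $V\succeq0$, let
\begin{equation}\label{eq:Lambda}
    \Lambda(A,V)=\min_{0<w\le1}\max\Big\{w+\frac1w,\ \lambda_1(A+wV)\Big\}.
\end{equation}

\begin{theorem}\label{thm:critical}
Suppose that \eqref{eq:model} holds with $n\rho_n\le K$. There is a constant $C_K$, depending only on $K$, such that for all $4\le r\le n$,
\[
    \bbE\big|\lambda_1(H_n)-\Lambda(A_r,V_r)\big|\le\frac{C_K}{(\log r)^{1/4}}.
\]
\end{theorem}

To any prescribed accuracy, $\lambda_1(H_n)$ is therefore an explicit function of a bounded number of Gaussians. This tells us exactly which ensembles in this regime have the limit $2$.

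\begin{corollary}\label{cor:iff}
Suppose that \eqref{eq:model} holds with $\rho_n=O(1/n)$. Put
\[
    \alpha_n=\sup_{\|u\|=1}\Var(u^\top H_nu),\qquad \beta_n=\|\bbE H_n^2\|_{\op}.
\]

(a) If $\alpha_n\to0$, then $\bbE\big|\lambda_1(H_n)-h\big(\sqrt{(\beta_n-1)_+}\big)\big|\to0$.

(b) $\lambda_1(H_n)\to2$ in probability if and only if $\alpha_n\to0$ and $\limsup_n\beta_n\le2$.
\end{corollary}

\begin{example}
Outliers can come from $A_r$, from $V_r$, or from both. Fix $a,b\ge0$, let $\xi$ be a standard Gaussian vector independent of $G_n$ and $g$, and for large $n$ take
\[
    X_n=\sqrt{1-\tfrac{a+2b}n}\,G_n+\sqrt{\tfrac an}\,g\,\bone\bone^\top+\sqrt{\tfrac bn}\,(\bone\xi^\top+\xi\bone^\top).
\]
Such matrices arise from random hypergraphs; see \cite[Remarks 4 and 5]{BMP24} and the reference there. Let $u=n^{-1/2}\bone$. For fixed $r$, the matrices $A_r$ and $V_r$ are asymptotic in operator norm to $\sqrt a\,g\,uu^\top$ and $I+b\,uu^\top$. Theorem~\ref{thm:critical} gives
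\[
    \lambda_1(H_n)\xrightarrow{d}h\Big(\tfrac12\big(\sqrt a\,g+\sqrt{ag^2+4b}\big)\Big),
\]
in agreement with the theory of finite rank deformations \cite{CDF09}.
\end{example}

\begin{example}
When $\rho_n=2/n$, the fluctuations can change even if there is no outlier. Let $n-1$ be a prime congruent to $1$ modulo $4$. Paley's conference matrix, divided by $\sqrt{n-1}$, is a symmetric orthogonal matrix $O$ with zero diagonal and off-diagonal entries $\pm(n-1)^{-1/2}$. Put $X_n=\sqrt{(n-1)/2}\,(W_n+OW_nO)$. Then
\[
    \bbE[X_{ij}X_{kl}]=\tfrac{n-1}n\big(\delta_{ik}\delta_{jl}+\delta_{il}\delta_{jk}+O_{ik}O_{jl}+O_{il}O_{jk}\big),
\]
so \eqref{eq:model} holds with $\rho_n=2/n$. In an eigenbasis of $O$, the matrix $H_n$ is $\sqrt{1-1/n}$ times the direct sum of two independent copies of $W_{n/2}$. Hence $n^{2/3}(\lambda_1(H_n)-2)$ has the limiting distribution function $F_1(2^{-2/3}x)^2$. We do not classify the possible fluctuations in this regime.
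\end{example}

Section~\ref{sec:prelim} introduces the tensor notation and states the facts we need about the GOE and about free models. Section~\ref{sec:proofs} contains the proofs of the results above. Two auxiliary estimates for the GOE are proved in Appendix~\ref{sec:misc}.

\section{Preliminaries}\label{sec:prelim}
We usually drop the subscript $n$, assume $n\ge4$, and write $\kappa=n\rho_n$. For any tensor, $\|\cdot\|_F$ is the Euclidean norm of its entries. The constant $C$ may change from line to line.

\subsection{Covariance tensors and networks}
Define
\[
    \Delta_{ijkl}=\bbE[H_{ij}H_{kl}]-\bbE[W_{ij}W_{kl}],\qquad D_{il}=\sum_j\Delta_{ijjl}.
\]
Then $\Delta_{ijkl}=\Delta_{jikl}=\Delta_{klij}$ and $D=\bbE H^2-(1+\frac1n)I$. The covariance operator $\Sigma$ of $H$ on $\bbS_n$ satisfies
\begin{equation}\label{eq:Sigma}
    \langle U,\Sigma U\rangle=\Var\langle H,U\rangle=\frac2n\|U\|_F^2+\sum_{i,j,k,l}\Delta_{ijkl}U_{ij}U_{kl}.
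\end{equation}
To \emph{contract} two slots of a tensor is to set the two indices equal and sum over them. Let $\delta=\max\{\|\Delta\|_F,\|D\|_F\}$. Let $\omega$ be the largest norm of a tensor obtained from $\Delta$ by contracting zero, one or two pairs of slots.

\begin{lemma}\label{lem:defect}
Under \eqref{eq:model}, we have $\delta\le\kappa+2n^{-1/2}$ and $\omega\le\kappa+2$. Moreover,
\[
    \|\Sigma\|_{\op}\le\delta+\frac2n,\qquad\Big(\sum_a\mu_a^2\Big)^{1/2}\le\delta+2,\qquad\|\bbE H^2-I\|_F\le\delta+n^{-1/2}.
\]
\end{lemma}
\begin{proof}
By \eqref{eq:model}, $|\Delta_{ijkl}|\le\kappa n^{-2}+2n^{-1}1_{\{i=j=k=l\}}$. The first tensor on the right and all its contractions have norm $\kappa$. The second has norm $2n^{-1/2}$ after zero or one contraction, and equals $2$ after two. The remaining claims follow from \eqref{eq:Sigma}, the bound $\dim\bbS_n\le n^2$, and the formula for $D$.
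\end{proof}

\begin{definition}[Networks]
A \emph{network} $N$ is a finite multigraph, with loops allowed, in which each vertex $v$ carries a tensor $T_v$ over $\bbR^n$ whose slots are the half-edges at $v$. Its \emph{value} $N(R)$ at a positive definite matrix $R$ is obtained as follows. Assign an index to every half-edge, multiply the corresponding entries of all the $T_v$, multiply by $R_{ij}$ for each edge whose halves have indices $i,j$, and sum over all assignments.
\end{definition}

Given $R$, we write $\widehat T$ for the tensor obtained by applying $R^{1/2}$ to every slot of $T$. The next bound is a standard consequence of the Cauchy--Schwarz inequality.

\begin{lemma}\label{lem:network}
Let $T_v^\circ$ be $\widehat T_v$ contracted along all loops at $v$. Then $|N(R)|\le\prod_v\|T_v^\circ\|_F$.
\end{lemma}
\begin{proof}
Writing $R=R^{1/2}R^{1/2}$ on each edge shows that $N(R)$ is the value at $I$ of a network without loops whose tensors are the $T_v^\circ$. Merge two vertices by summing over all edges between them, of which there may be none. This is a product of two rectangular matrices, so the norm of the new tensor is at most the product of the two norms. No loop is created. Repeat until a single scalar remains.
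\end{proof}

For $R\succ0$, a parameter $\eta>0$ and integers $q\ge2$, we define
\begin{equation}\label{eq:observables}
    \Phi=\|\widehat\Delta\|_F^2,\qquad\Psi=\sum_{i,l}\Big(\sum_j\widehat\Delta_{ijjl}\Big)^2,\qquad Y_q=\eta^q\Tr R^q.
\end{equation}
Once a real number $z$ is fixed, we regard these as functions on the open set $\Omega=\{M\in\bbS_n:\lambda_1(M)<z\}$ by setting $R=(zI-M)^{-1}$.

\begin{definition}[Admissible networks]
A network is \emph{admissible of type $(p,q)$} if it consists of $p$ vertices carrying $\Delta$ and $q$ vertices carrying $\eta I$, and
\begin{enumerate}
    \item no vertex carrying $\eta I$ has a loop;
    \item each vertex carrying $\Delta$ has at most one loop, and such a loop joins one of the slots $1,2$ to one of the slots $3,4$.
\end{enumerate}
\end{definition}

The functions $\Phi$ and $\Psi$ are values of admissible networks of type $(2,0)$, each with four edges. The function $Y_q$ is the value of a cycle, which is admissible of type $(0,q)$. By the symmetries of $\Delta$, every loop allowed in (2) produces a matrix of norm $\Psi^{1/2}$. Lemma~\ref{lem:network} therefore gives, for every admissible network of type $(p,q)$,
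\begin{equation}\label{eq:admissible}
    |N(R)|\le(\Phi+\Psi)^{p/2}\,Y_2^{q/2}.
\end{equation}

\subsection{Estimates for the GOE and its deformations}
The following two lemmas are proved in the appendix. Their constants are absolute.

\begin{lemma}\label{lem:haar}
Let $R=OR_0O^\top$, where $R_0\succ0$ is deterministic and $O$ is Haar distributed on the orthogonal group. Put $w=n^{-1}\Tr R$ and $s=n^{-1}\|R\|_F$. Then
\[
    \max\{\bbE\Phi,\bbE\Psi\}\le w^4\delta^2+Cw^2s^2\omega^2.
\]
\end{lemma}

By orthogonal invariance, this lemma applies to $R=(zI-W)^{-1}$ conditionally on the eigenvalues of $W$, on the event $W\in\Omega$.

\begin{lemma}\label{lem:goe}
Let $\eta=n^{-2/3}$, $z\ge2$, $R=(zI-W)^{-1}$ and $\cE=\{\lambda_1(W)\le z-\eta\}$. Then
\[
    \bbE\big[1_\cE\,(n^{-1}\Tr R+Y_2)\big]\le C.
\]
\end{lemma}

For fixed $\theta'>1$, it is known that $\lambda_1(n^{-1/2}G_n+\theta'n^{-1}\bone\bone^\top)\to h(\theta')$ in probability \cite{CDF09}. In the model \eqref{eq:equi},
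\[
    H=\sqrt{1-\rho_n}\,n^{-1/2}G_n+\sqrt\kappa\,g\,n^{-1}\bone\bone^\top.
\]
Its largest eigenvalue is non-decreasing in $g$, and $\|n^{-1/2}G_n\|_{\op}$ is tight. Hence, if $\rho_n\to0$ and $1<\theta<\theta'$, the model \eqref{eq:equi} satisfies
\begin{equation}\label{eq:equi-lower}
    \bbP\big(\lambda_1(H)\ge h(\theta)\big)\ge(1-o(1))\,\bbP\big(g\ge\theta'/\sqrt\kappa\big).
\end{equation}

\subsection{The free edge}
This subsection is needed only for Theorem~\ref{thm:critical}. Let $M_0,\dots,M_m\in\bbS_n$ be deterministic, and let $Y=\sum_{a=1}^mg_aM_a$ with independent standard Gaussians $g_a$. Put
\[
    \cS[Z]=\bbE[YZY],\qquad\sigma^2=\|\bbE Y^2\|_{\op},\qquad v^2=\sup_{\|U\|_F=1}\Var\langle Y,U\rangle.
\]
The map $\cS$ preserves the order $\preceq$. For a unit vector $u$, the covariance matrix $C_u$ of $Yu$ has trace at most $\sigma^2$ and operator norm at most $v^2$, so $\|C_u\|_F\le\sigma v$. Since $u^\top\cS[B]u=\Tr BC_u$, we obtain
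\begin{equation}\label{eq:S-bound}
    \|\cS[B]\|_{\op}\le\sigma v\,\|B\|_F\qquad(B\in\bbS_n).
\end{equation}

Let $\ell(M_0,Y)$ be the top of the spectrum of $M_0\otimes1+\sum_aM_a\otimes\mathsf s_a$, where the $\mathsf s_a$ are free standard semicircular elements, so that $\|\mathsf s_a\|=2$. Lehner's formula (\cite{Leh99}, see \cite[(1.6)]{BCSvH24}) states that
\begin{equation}\label{eq:lehner}
    \ell(M_0,Y)=\inf_{Z\succ0}\lambda_1\big(M_0+Z^{-1}+\cS[Z]\big).
\end{equation}
We may restrict to real $Z$, because the function being minimised is convex and invariant under complex conjugation.

\begin{lemma}[Corollary 2.3 in \cite{BCSvH24}]\label{lem:free}
There is an absolute constant $C$ such that, in every dimension $n\ge2$,
\[
    \bbE\big|\lambda_1(M_0+Y)-\ell(M_0,Y)\big|\le C\sqrt{\sigma v}\,(\log n)^{3/4}.
\]
\end{lemma}

This is the integrated form of the tail bound given there, whose parameter $\sigma_*$ is at most $\min\{\sigma,v\}$.

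\section{Proofs}\label{sec:proofs}
\subsection{Proof of Theorem~\ref{thm:tw}}
The following comparison is the main step. It makes no assumption on the covariance of $H$.

\begin{proposition}\label{prop:comparison}
Let $m\ge2$ and $f\in C_c^\infty(\bbR^{m+1})$. For $z\in\bbR$ and $\eta,\gamma>0$, define
\[
    F(M)=f\big(\gamma^{-2}\Phi,\,\gamma^{-2}\Psi,\,Y_2,\dots,Y_m\big)\quad\text{for }M\in\Omega,
\]
and $F(M)=0$ for $M\notin\Omega$. Then
\[
    |\bbE F(H)-\bbE F(W)|\le C_f\,\gamma,
\]
where $C_f$ depends only on $f$.
\end{proposition}
\begin{proof}
Let $\xi=(\gamma^{-2}\Phi,\gamma^{-2}\Psi,Y_2,\dots,Y_m)$. Whenever $M\in\Omega$ and $\xi(M)$ lies in the support of $f$,
\begin{equation}\label{eq:support}
    \Phi+\Psi\le C_f\gamma^2,\qquad\eta^2\|R\|_{\op}^2\le Y_2\le C_f.
\end{equation}
As $\|R\|_{\op}=(z-\lambda_1(M))^{-1}$, the function $F$ vanishes on a neighbourhood of $\bbS_n\setminus\Omega$. It is thus smooth on $\bbS_n$. Each of its derivatives is bounded, being a finite sum of derivatives of $f$ multiplied by polynomials in the entries of $R$.

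By the spectral theorem on $\bbS_n$, we can write $\Delta=\sum_a\epsilon_aQ_a\otimes Q_a$ with $Q_a\in\bbS_n$ and $\epsilon_a=\pm1$. Let $\partial_a$ be the derivative in the direction $Q_a$, and set
\[
    \cL F=\sum_a\epsilon_a\partial_a^2F,\qquad\Gamma(F,F')=\sum_a\epsilon_a\,\partial_aF\,\partial_aF'.
\]
Taking $H$ and $W$ independent, Gaussian integration by parts gives the usual interpolation formula
\begin{equation}\label{eq:interpolation}
    \bbE F(H)-\bbE F(W)=\frac12\int_0^1\bbE\,(\cL F)\big(\sqrt t\,H+\sqrt{1-t}\,W\big)\,dt.
\end{equation}
We shall bound $\cL F$ pointwise.

Let $N$ be admissible of type $(p,q)$, with $e$ edges. Since $\partial_aR=RQ_aR$, the derivative $\partial_a$ acts by subdividing one edge with a vertex carrying $Q_a$. Thus $\partial_a^2N$ is a sum of $e(e+1)$ networks with two such vertices. Multiplying by $\epsilon_a$ and summing over $a$ fuses them into one vertex carrying $\Delta$, whose slots $1,2$ come from one copy of $Q_a$ and whose slots $3,4$ come from the other.

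No old vertex acquires a loop in this process. The new vertex has a loop only if both subdivisions were made in the same edge of $N$. In that case the middle third of this edge is its only loop, and it joins one of the slots $1,2$ to one of the slots $3,4$. Hence $\cL N$ is a sum of $e(e+1)$ admissible networks of type $(p+1,q)$. In the same way, if $N'$ is admissible of type $(p',q')$ with $e'$ edges, then $\Gamma(N,N')$ is a sum of $ee'$ admissible networks of type $(p+p'+1,q+q')$.

Each coordinate of $\xi$ has the form $\xi_i=\gamma^{-p_i}N_i$, with $N_i$ admissible of type $(p_i,q_i)$. By \eqref{eq:admissible}, wherever \eqref{eq:support} holds,
\[
    |\cL\xi_i|\le C_f\gamma^{-p_i}\gamma^{p_i+1}=C_f\gamma,\qquad|\Gamma(\xi_i,\xi_j)|\le C_f\gamma^{-p_i-p_j}\gamma^{p_i+p_j+1}=C_f\gamma.
\]
Writing $f_i$ and $f_{ij}$ for the partial derivatives of $f$, the chain rule gives
\[
    \cL F=\sum_if_i(\xi)\,\cL\xi_i+\sum_{i,j}f_{ij}(\xi)\,\Gamma(\xi_i,\xi_j)
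\]
on $\Omega$. Therefore $|\cL F|\le C_f\gamma$ everywhere, and \eqref{eq:interpolation} gives the result.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tw}]
For the first assertion we use only that
\begin{equation}\label{eq:general}
    \delta\to0\quad\text{and}\quad\omega=o(n^{1/3}),
\end{equation}
which holds by Lemma~\ref{lem:defect}. Set
\[
    \eta=n^{-2/3},\qquad\gamma=\big(\delta+\omega n^{-1/3}+n^{-1}\big)^{1/2},
\]
so that $\gamma\to0$. Write $x_j(M)=n^{2/3}(\lambda_j(M)-2)$ and $x=(x_1,\dots,x_k)$. It suffices to show that $\bbE\phi(x(H))-\bbE\phi(x(W))\to0$ for every continuous, compactly supported $\phi:\bbR^k\to[-1,1]$. Fix such a $\phi$, and fix $\eps>0$.

\emph{Step 1: localisation.} Choose $L\ge1$ with $\bbP(x_1(W)\le L-1)\ge1-\eps$ for all large $n$, and put $z=2+L\eta$. By Lemma~\ref{lem:goe} and Markov's inequality, there is a constant $K$ such that the event
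\[
    \cE'=\big\{\lambda_1(W)\le z-\eta,\ n^{-1}\Tr R+Y_2\le K\big\}
\]
has probability at least $1-2\eps$ for large $n$. This event depends only on the eigenvalues of $W$. On it, the parameters of Lemma~\ref{lem:haar} satisfy $w\le K$ and $s^2=n^{-2/3}Y_2\le Kn^{-2/3}$. Therefore
\begin{equation}\label{eq:goe-small}
    \bbE\big[1_{\cE'}\,(\Phi+\Psi)(W)\big]\le C_K(\delta^2+\omega^2n^{-2/3})\le C_K\gamma^4.
\end{equation}
Let $\chi:\bbR\to[0,1]$ be smooth, equal to $1$ on $[0,1]$ and supported in $[-1,2]$. Define
\[
    J=\chi(\gamma^{-2}\Phi)\,\chi(\gamma^{-2}\Psi)\,\chi(Y_2/K)
\]
on $\Omega$, and $J=0$ elsewhere. By \eqref{eq:goe-small} and Markov's inequality, $\bbE J(W)\ge1-2\eps-C_K\gamma^2$. Proposition~\ref{prop:comparison} transfers this bound to $H$, so
\begin{equation}\label{eq:J}
    \bbE[1-J(M)]\le2\eps+o(1)\qquad\text{for }M=H\text{ and }M=W.
\end{equation}

\emph{Step 2: from traces to eigenvalues.} The set
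\[
    \cK=\Big\{y=(y_j)_{j\ge1}:\ y_1\ge y_2\ge\dots\ge0,\ \sum_jy_j^2\le2K\Big\}
\]
is compact in the product topology. Since $y_j\le\sqrt{2K/j}$ on $\cK$, the power sums $\sum_jy_j^q$ with $q\ge3$ are continuous on $\cK$. They also separate points. Indeed, if $j$ is the first index at which $y$ and $y'$ differ, and $y_j>y_j'$, then
\[
    \sum_{i\ge j}(y_i')^q\le2K(y_j')^{q-2}<y_j^q
\]
for large $q$.

Define $\psi(y)=\phi(L-1/y_1,\dots,L-1/y_k)$ if $y_k>0$, and $\psi(y)=0$ otherwise. This function is continuous on $\cK$ because $\phi$ has compact support. By the Stone--Weierstrass theorem, there are $m\ge3$ and a polynomial $P$, both independent of $n$, such that
\[
    \Big|\psi(y)-P\Big(\sum_jy_j^3,\dots,\sum_jy_j^m\Big)\Big|\le\eps\qquad(y\in\cK).
\]
If $J(M)>0$, the numbers $y_j=\eta/(z-\lambda_j(M))=1/(L-x_j(M))$, followed by zeros, form an element of $\cK$. Its power sums are the $Y_q(M)$, and $\psi(y)=\phi(x(M))$. Set $F=J\cdot P(Y_3,\dots,Y_m)$ on $\Omega$, and $F=0$ elsewhere. Then \eqref{eq:J} gives
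\[
    |\bbE\phi(x(M))-\bbE F(M)|\le3\eps+o(1)\qquad\text{for }M=H\text{ and }M=W.
\]
Since $Y_q\le Y_2^{q/2}$, multiplying $F$ by $\prod_{q=3}^m\chi((2K)^{-q/2}Y_q)$ does not change it. So $F$ has the form required in Proposition~\ref{prop:comparison}, with $f$ independent of $n$, and $\bbE F(H)-\bbE F(W)\to0$. It follows that
\[
    \limsup_{n\to\infty}|\bbE\phi(x(H))-\bbE\phi(x(W))|\le6\eps.
\]
As $\eps$ is arbitrary, the first assertion is proved.

\emph{Step 3: the converse.} Suppose that $n\rho_n\ge c>0$ along a subsequence. Take the model \eqref{eq:equi} with $\min\{\rho_n,c/n\}$ in place of $\rho_n$. It satisfies \eqref{eq:model}. By \eqref{eq:equi-lower} with $\theta=2$ and $\theta'=3$, the probability that $\lambda_1(H)\ge5/2$ stays bounded away from zero along this subsequence.
\end{proof}

\begin{remark}
The conclusion of the first part of Theorem~\ref{thm:tw} thus holds for all centered Gaussian symmetric matrices satisfying \eqref{eq:general}. This condition does not depend on the orthonormal basis, and it permits some correlations of order one.
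\end{remark}

\subsection{Proofs of Theorem~\ref{thm:tail} and Corollary~\ref{cor:as}}
We use the Gaussian isoperimetric inequality of Borell and Sudakov--Tsirelson (see \cite{Led01}) in the following form. If a set has standard Gaussian measure at least $p$, then the complement of its open $t$-neighbourhood has measure at most $\bbP(g\ge t+q_p)$, where $q_p$ is the $p$-quantile of $g$.

\begin{proof}[Proof of Theorem~\ref{thm:tail}]
Here $n^{-1/2}\ll\kappa\ll1$, so Lemma~\ref{lem:defect} gives $\delta\le(1+o(1))\kappa$ and $\omega=O(1)$. Take
\[
    z=h(\theta),\qquad d=(z-2)/2,\qquad\eta=n^{-1/2},\qquad\gamma=\kappa,
\]
and fix constants $\theta^{-4}<a_1<a_2<a_3<1$.

For $R=(zI-W)^{-1}$, the semi-circle law and the convergence $\lambda_1(W)\to2$ show that $w=n^{-1}\Tr R\to1/\theta$ in probability. So the event $\cE=\{\lambda_1(W)\le z-d,\ w^4\le a_1\}$ has probability tending to one. On it, $Y_2\le d^{-2}$ and $s^2\le d^{-2}n^{-1}=o(\kappa^2)$. By Lemma~\ref{lem:haar}, both $\bbE[1_\cE\Phi(W)]$ and $\bbE[1_\cE\Psi(W)]$ are at most $(a_1+o(1))\kappa^2$. Markov's inequality gives
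\[
    \bbP\big(\cE,\ \Phi(W)\le a_2\kappa^2,\ \Psi(W)\le K\kappa^2\big)\ge1-\frac{a_1}{a_2}-\frac1K-o(1).
\]
Choose $K$ so that $2p:=1-a_1/a_2-1/K>0$.

Apply Proposition~\ref{prop:comparison} with a function $0\le f\le1$ that equals $1$ on $[0,a_2]\times[0,K]\times[0,d^{-2}]$ and vanishes when its first argument exceeds $a_3$. It gives $\bbP(H\in\Omega,\ \Phi(H)\le a_3\kappa^2)\ge2p-o(1)$. By Theorem~\ref{thm:tw}, $\lambda_1(H)\to2$ in probability. Hence, for large $n$,
\[
    \bbP(H\in\cA)\ge p,\qquad\cA=\{M:\lambda_1(M)\le z-d,\ \Phi(M)\le a_3\kappa^2\}.
\]

With the matrices of \eqref{eq:pca}, write $\mathsf H(y)=\sum_ay_aE_a$. Let $M\in\cA$ and $R=(zI-M)^{-1}$. For $U\in\bbS_n$ with $\|U\|_F=1$, put $\widehat U=R^{1/2}UR^{1/2}$. By the Cauchy--Schwarz inequality and \eqref{eq:Sigma},
\begin{align*}
    \big\langle R^{1/2}\mathsf H(y)R^{1/2},U\big\rangle^2&\le\|y\|^2\,\langle\widehat U,\Sigma\widehat U\rangle\\
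    &=\|y\|^2\Big(\frac2n\|\widehat U\|_F^2+\sum_{i,j,k,l}\widehat\Delta_{ijkl}U_{ij}U_{kl}\Big)\le\frac{\|y\|^2}{t^2},
\end{align*}
where $t^{-2}=2/(nd^2)+\sqrt{a_3}\,\kappa$. If $\|y\|<t$, it follows that $\|R^{1/2}\mathsf H(y)R^{1/2}\|_F<1$, and so
\[
    zI-M-\mathsf H(y)=R^{-1/2}\big(I-R^{1/2}\mathsf H(y)R^{1/2}\big)R^{-1/2}\succ0.
\]
Thus $\lambda_1(\mathsf H(\cdot))<z$ on the open $t$-neighbourhood of $\mathsf H^{-1}(\cA)$. The isoperimetric inequality yields $\bbP(\lambda_1(H)\ge z)\le\bbP(g\ge t+q_p)$. Since $\kappa t^2\to a_3^{-1/2}$ and $q_p$ is fixed,
\[
    \limsup_{n\to\infty}\kappa\log\bbP(\lambda_1(H)\ge z)\le-\frac1{2\sqrt{a_3}}.
\]
Letting $a_3\downarrow\theta^{-4}$ proves the upper bound. For the model \eqref{eq:equi}, the matching lower bound follows from \eqref{eq:equi-lower} on letting $\theta'\downarrow\theta$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:as}]
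(a) Replacing $\rho_n$ by $\max\{\rho_n,n^{-5/4}\}$ preserves both \eqref{eq:model} and $s_*$. Since $s_*<\infty$ forces $\kappa\to0$, Theorems~\ref{thm:tw} and \ref{thm:tail} then apply. Let $\theta>\max\{1,\sqrt{2s_*}\}$ and $s_*<s<\theta^2/2$. For large $n$ we have $\bbP(\lambda_1(H)\ge h(\theta))\le e^{-s/\kappa}$, which is summable. The Borel--Cantelli lemma gives the upper bound.

For the lower bound, let $\bar\lambda=k^{-1}\sum_{j\le k}\lambda_j(H)\le\lambda_1(H)$, with $k$ fixed. By Theorem~\ref{thm:tw}, its median tends to $2$. By the Hoffman--Wielandt inequality, $\bar\lambda$ is a Lipschitz function of $(g_a)$ with squared constant at most $\|\Sigma\|_{\op}/k$. By Lemma~\ref{lem:defect}, this is at most $2\kappa/k$ for large $n$. Gaussian concentration gives, for fixed $\eps>0$ and large $n$,
\[
    \bbP(\lambda_1(H)\le2-2\eps)\le\exp\Big(-\frac{k\eps^2}{4\kappa}\Big).
\]
This is summable once $k\eps^2>4s_*$, which proves (a).

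(b) Take independent matrices from \eqref{eq:equi}, with $\rho_n$ replaced by $\min\{\rho_n,1/n\}$. This leaves $s_*$ unchanged, because $s_*=\infty$ for both sequences if they differ infinitely often. If $s_*\le1/2$, the claim follows from (a). Otherwise, let $1<\theta<\theta'<\sqrt{2s}$ with $s<s_*$. By \eqref{eq:equi-lower}, there is $c>0$ such that $\bbP(\lambda_1(H)\ge h(\theta))\ge ce^{-s/\kappa}$ for large $n$. These numbers have infinite sum, so the second Borel--Cantelli lemma gives $\limsup_n\lambda_1(H_n)\ge h(\theta)$ almost surely. Now let $\theta\uparrow\sqrt{2s_*}$, and use (a) if $s_*<\infty$.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:critical} and Corollary~\ref{cor:iff}}
The plan is to remove principal components from the first argument of $\Lambda$, one block at a time, and to add the expected square of each block to the second argument.

For a continuous non-decreasing $\varphi:[0,1]\to\bbR$, write
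\[
    \val(\varphi)=\min_{0<w\le1}\max\{w+1/w,\ \varphi(w)\}.
\]
Let $w_\varphi$ be the largest $w\in(0,1]$ with $\varphi(w)\le w+1/w$. Since $w+1/w$ is decreasing on $(0,1]$,
\begin{equation}\label{eq:val}
    \val(\varphi)=w_\varphi+1/w_\varphi\ge\varphi(w_\varphi),
\end{equation}
with equality if $w_\varphi<1$. If $\psi$ is another such function, then
\begin{equation}\label{eq:val-stable}
    |\val(\psi)-\val(\varphi)|\le|\psi(w_\varphi)-\varphi(w_\varphi)|.
\end{equation}
Indeed, the upper bound on $\val(\psi)$ follows by taking $w=w_\varphi$. The lower bound is trivial if $w_\varphi=1$, since $\val(\psi)\ge2$. If $w_\varphi<1$, it follows from $\val(\psi)\ge\min\{\val(\varphi),\psi(w_\varphi)\}$, which is seen by treating $w\le w_\varphi$ and $w\ge w_\varphi$ separately.

Our first lemma removes one block in the free model. As in \cite{BCSvH24}, we locate the edge through Lehner's formula.

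\begin{lemma}\label{lem:absorb}
Let $A\in\bbS_n$ and $V\succeq0$ be deterministic, and let $Y$ be as in Section~\ref{sec:prelim}. Put $V'=V+\bbE Y^2$ and $\varphi(w)=\ell(A+wV,Y)$. Then
\[
    |\val(\varphi)-\Lambda(A,V')|\le3\sqrt{\sigma vb},\qquad b=\|A\|_F+\|V'-I\|_F.
\]
\end{lemma}
\begin{proof}
By \eqref{eq:lehner}, $\varphi$ is Lipschitz and non-decreasing. Let $U=\bbE Y^2=\cS[I]$ and fix $\eps>\sqrt{\sigma vb}$. Suppose that $0\le u\le1$, $y\ge2$ and
\[
    N:=yI-A-uV'\succeq\eps I.
\]
With $u'=1/(y-u)\le1$, we have $N^{-1}-u'I=u'N^{-1}(A+u(V'-I))$. This symmetric matrix has Frobenius norm at most $b/\eps$, so \eqref{eq:S-bound} gives
\begin{equation}\label{eq:one-step}
    \|\cS[N^{-1}]-u'U\|_{\op}\le\eps.
\end{equation}

\emph{Upper bound.} By \eqref{eq:val}, $\Lambda:=\Lambda(A,V')$ equals $w+1/w$ for some $w\in(0,1]$ with $A+wV'\preceq\Lambda I$. Take $u=w$ and $y=\Lambda+\eps$. Then $N\succeq\eps I$ and $u'\le w$, so \eqref{eq:one-step} gives
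\[
    A+wV+N+\cS[N^{-1}]\preceq(y+\eps)I-(w-u')U\preceq(\Lambda+2\eps)I.
\]
By \eqref{eq:lehner} with $Z=N^{-1}$, we get $\varphi(w)\le\Lambda+2\eps$. Hence $\val(\varphi)\le\Lambda+2\eps$.

\emph{Lower bound.} Let $x=\val(\varphi)$. By \eqref{eq:val} and \eqref{eq:lehner}, there is $Z\succ0$ with
\begin{equation}\label{eq:Z}
    A+w_\varphi V+Z^{-1}+\cS[Z]\preceq(x+\eps)I.
\end{equation}
Put $y=x+3\eps$, $u_0=0$ and $u_{k+1}=1/(y-u_k)$. This sequence increases to the smaller root $w_*$ of $w+1/w=y$, and $w_*<w_\varphi$. Let $N_k=yI-A-u_kV'$. We show by induction that
\[
    \cS[Z]\succeq u_kU-\eps I.
\]
This is clear for $k=0$. If it holds for $k$, then \eqref{eq:Z} and $w_\varphi V\succeq u_kV$ give $N_k\succeq Z^{-1}+\eps I$. Hence $N_k\succeq\eps I$ and $Z\succeq N_k^{-1}$. By \eqref{eq:one-step},
\[
    \cS[Z]\succeq\cS[N_k^{-1}]\succeq u_{k+1}U-\eps I,
\]
which completes the induction. In particular $N_k\succeq0$ for all $k$. Letting $k\to\infty$ gives $\lambda_1(A+w_*V')\le y=w_*+1/w_*$, and so $\Lambda\le x+3\eps$. Finally, let $\eps\downarrow\sqrt{\sigma vb}$.
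\end{proof}

Next we replace the dimension in Lemma~\ref{lem:free} by an effective one.

\begin{lemma}\label{lem:compress}
In the setting of Lemma~\ref{lem:free}, let $S=\sum_{a=0}^m\|M_a\|_F^2$. For every $t>0$,
\[
    \bbE\big|\lambda_1(M_0+Y)-\ell(M_0,Y)\big|\le C\sqrt{\sigma v}\,\big(\log(2+S/t^2)\big)^{3/4}+C(m+1)t.
\]
\end{lemma}
\begin{proof}
Consider the span of all eigenvectors of $M_0,\dots,M_m$ whose eigenvalues exceed $t$ in absolute value, enlarged to dimension two if necessary. Its dimension is at most $2+S/t^2$. If $P$ is the orthogonal projection onto it, then $\|M_a(I-P)\|_{\op}\le t$, and hence $\|M_a-PM_aP\|_{\op}\le2t$.

Replacing every $M_a$ by $PM_aP$ therefore changes $\lambda_1(M_0+Y)$ by at most $2t(1+\sum_a|g_a|)$. By its definition as the top of a spectrum, $\ell(M_0,Y)$ changes by at most $2t(1+2m)$. The parameters $\sigma$ and $v$ do not increase. Now apply Lemma~\ref{lem:free} on the range of $P$. If $P\ne I$, the remaining zero block replaces both quantities by their positive parts, which does not increase their difference.
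\end{proof}

The blocks will have doubly exponential lengths, a device also used in \cite{LvHY18} for matrices with independent entries. Their end-points are chosen by Hardy's inequality.

\begin{proof}[Proof of Theorem~\ref{thm:critical}]
In this proof $C$ depends only on $K$. By Lemma~\ref{lem:defect},
\begin{equation}\label{eq:critical-hyp}
    \sum_a\mu_a^2\le C,\qquad\|\bbE H^2-I\|_F\le C.
\end{equation}
Let $\tau_r=\sum_{a\le r}\mu_a=\bbE\|A_r\|_F^2$. Then $\mu_r\le Cr^{-1/2}$ and $\tau_r\le Cr^{1/2}$. The matrix $\bbE A_r^2$ has trace $\tau_r$ and satisfies $0\preceq\bbE A_r^2\preceq\bbE H^2\preceq CI$. Since $V_r=\bbE H^2-\bbE A_r^2$, it follows that
\begin{equation}\label{eq:AV}
    \bbE\big(\|A_r\|_F+\|V_r-I\|_F\big)^2\le C(1+\tau_r).
\end{equation}
Write $\Lambda_r=\Lambda(A_r,V_r)$ for every $r\ge1$.

\emph{Step 1: choice of the blocks.} By the inequalities of Cauchy--Schwarz and Hardy,
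\[
    \sum_{r\ge1}\frac{\mu_r\tau_r}r\le\Big(\sum_r\mu_r^2\Big)^{1/2}\Big(\sum_r\frac{\tau_r^2}{r^2}\Big)^{1/2}\le2\sum_r\mu_r^2\le C.
\]
Let $k_j=2^{2^j}$ for $j\ge0$. Since $\sum_{k_j\le r<k_{j+1}}1/r\ge2^j\log2$, there is an integer $r_j\in[k_j,k_{j+1})$ with $\mu_{r_j}\tau_{r_j}\le C2^{-j}$. Also $\mu_{r_j}\le Ck_j^{-1/2}\le C2^{-j}$.

\emph{Step 2: removing one block.} We claim that
\begin{equation}\label{eq:block}
    \bbE|\Lambda_r-\Lambda_{r_j}|\le C2^{-j/4}\qquad\text{for }r_j\le r\le k_{j+2}.
\end{equation}
Put $A=A_{r_j}$, $Y=A_r-A_{r_j}$ and $V=V_r$. Then $Y$ is independent of $A$, and $V+\bbE Y^2=V_{r_j}$. The parameters of $Y$ satisfy $\sigma\le C$ and, by orthogonality of the $E_a$, $v^2\le\mu_{r_j}$.

Condition on $A$, and let $\varphi(w)=\ell(A+wV,Y)$. Lemma~\ref{lem:absorb} and \eqref{eq:AV} give
\[
    \bbE|\val(\varphi)-\Lambda_{r_j}|\le C\big(\mu_{r_j}(1+\tau_{r_j})\big)^{1/4}\le C2^{-j/4}.
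\]
Next, $\Lambda_r=\val(\psi)$ for $\psi(w)=\lambda_1(A+wV+Y)$. By \eqref{eq:val-stable}, after subtracting $w_\varphi I$,
\[
    |\Lambda_r-\val(\varphi)|\le|\lambda_1(M_0+Y)-\ell(M_0,Y)|,\qquad M_0=A+w_\varphi(V-I).
\]
The matrix $M_0$ is a function of $A$ alone. We may therefore apply Lemma~\ref{lem:compress} conditionally, with $m\le k_{j+2}$ and $t=k_{j+2}^{-2}$. By \eqref{eq:AV}, $\bbE S\le C(1+\tau_r)\le Ck_{j+2}$. Jensen's inequality now gives
\[
    \bbE|\Lambda_r-\val(\varphi)|\le Ck_j^{-1/8}(\log k_{j+2})^{3/4}+Ck_{j+2}^{-1}\le C2^{-j/4}.
\]
This proves \eqref{eq:block}.

\emph{Step 3: summation.} For all large $i$ we have $A_{r_i}=H$ and $V_{r_i}=0$, so $\Lambda_{r_i}=\max\{2,\lambda_1(H)\}$. Given $r\ge4$, choose $j\ge0$ with $k_{j+1}\le r<k_{j+2}$. Applying \eqref{eq:block} to the pair $(r_j,r)$ and to the pairs $(r_i,r_{i+1})$ with $i\ge j$, we get
\begin{equation}\label{eq:sum}
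    \bbE\big|\max\{2,\lambda_1(H)\}-\Lambda_r\big|\le C\sum_{i\ge j}2^{-i/4}\le\frac C{(\log r)^{1/4}}.
\end{equation}

\emph{Step 4: the largest eigenvalue is not much below $2$.} Take $A=A_n$, $V=V_n$ and $Y=H-A$, and condition on $A$. For $Z\succ0$, the Cauchy--Schwarz inequality gives
\[
    \Tr Z^{-1}+\Tr\cS[Z]=\Tr Z^{-1}+\Tr VZ\ge2\Tr V^{1/2}.
\]
Since $\sqrt x\ge1-|x-1|$ for $x\ge0$, we have $\Tr V^{1/2}\ge n-\sqrt n\,\|V-I\|_F$. Bounding the largest eigenvalue in \eqref{eq:lehner} below by the normalised trace, we obtain
\[
    \ell(A,Y)\ge2-n^{-1/2}\big(\|A\|_F+2\|V-I\|_F\big).
\]
Here $\sigma\le C$, $v^2\le Cn^{-1/2}$ and $\tau_n\le Cn^{1/2}$. Lemma~\ref{lem:free} and \eqref{eq:AV} yield
\[
    \bbE(2-\lambda_1(H))_+\le Cn^{-1/4}+Cn^{-1/8}(\log n)^{3/4}\le\frac C{(\log n)^{1/4}}.
\]
Together with \eqref{eq:sum} and $r\le n$, this proves the theorem.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:iff}]
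(a) Since $\Var(u^\top Hu)=\sum_a(u^\top E_au)^2$, we have $\|E_a\|_{\op}^2\le\alpha_n$ for every $a$. The function $\Lambda$ is $1$-Lipschitz in each argument for the operator norm. Hence
\[
    \bbE\big|\Lambda(A_r,V_r)-\Lambda(0,\bbE H^2)\big|\le r(\sqrt{\alpha_n}+\alpha_n).
\]
By \eqref{eq:val} with $\varphi(w)=\beta_nw$, we have $\Lambda(0,\bbE H^2)=h(\sqrt{(\beta_n-1)_+})$. Apply Theorem~\ref{thm:critical}, and let first $n$ and then $r$ tend to infinity.

(b) If $\alpha_n\ge c>0$ along a subsequence, then $\lambda_1(H)\ge u^\top Hu$ for a maximising $u$ gives $\bbP(\lambda_1(H)\ge3)\ge\bbP(g\ge3/\sqrt c)$ along it. So $\alpha_n\to0$ is necessary. Given this, (a) shows that $\lambda_1(H)\to2$ in probability if and only if $h(\sqrt{(\beta_n-1)_+})\to2$. The latter is equivalent to $\limsup_n\beta_n\le2$.
\end{proof}

\appendix
\section{Miscellaneous proofs}\label{sec:misc}

\begin{proof}[Proof of Lemma~\ref{lem:haar}]
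Since $R_0\succ0$, we have $s\le w$. We first show that
\begin{equation}\label{eq:entries}
    \bbE(R_{ij}-w\delta_{ij})^4\le Cs^4.
\end{equation}
The matrix $B=R_0-wI$ has trace zero and $\|B\|_F\le ns$. For a standard Gaussian vector $\xi$, the form $\xi^\top B\xi$ is a linear combination of independent centered $\chi^2$ variables, whose coefficients are the eigenvalues of $B$. Hence $\bbE(\xi^\top B\xi)^4\le C\|B\|_F^4$. The vector $u=\xi/\|\xi\|$ is uniform on the sphere and independent of $\|\xi\|$, and $\bbE\|\xi\|^8\ge n^4$. So $\bbE(u^\top Bu)^4\le Cs^4$, which is \eqref{eq:entries} for $i=j$. For $i\ne j$, polarise with the unit vectors $(e_i\pm e_j)/\sqrt2$.

The tensor $\bbE[R_{i_1i_2}R_{i_3i_4}R_{i_5i_6}R_{i_7i_8}]$ is invariant under the orthogonal group. By the first fundamental theorem for this group (see \cite[Section 5.3]{GW09}), it equals
\begin{equation}\label{eq:pairings}
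    \sum_\pi c_\pi\prod_{\{a,b\}\in\pi}\delta_{i_ai_b},
\end{equation}
where $\pi$ runs over the pair partitions of $\{1,\dots,8\}$. As $n\ge4$, the coefficient $c_\pi$ is the entry at any multi-index that takes four distinct values on the four blocks of $\pi$.

For $\pi_0=\{\{1,2\},\{3,4\},\{5,6\},\{7,8\}\}$, this gives
\[
    c_{\pi_0}=\bbE[R_{11}R_{22}R_{33}R_{44}]=w^4+O(w^2s^2),
\]
by $\bbE R_{ii}=w$, \eqref{eq:entries} and H\"older's inequality. Any other $\pi$ shares at most two blocks with $\pi_0$. At least two of the four factors are then off-diagonal entries, and so $c_\pi=O(w^2s^2)$.

Now substitute \eqref{eq:pairings} for the four edges of the network $\Phi$ or $\Psi$. The pairing $\pi_0$ contributes $c_{\pi_0}\|\Delta\|_F^2$ or $c_{\pi_0}\|D\|_F^2$, respectively. Every other pairing contributes $c_\pi$ times the value at $I$ of a network with two vertices carrying $\Delta$. By Lemma~\ref{lem:network}, this value is at most $\omega^2$ in absolute value. Since $\delta\le\omega$, the lemma follows.
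\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:goe}]
We use the high moment bound
\[
    \bbE\Tr(W/2)^{2m}\le Cn\,m^{-3/2}\exp(Cm^3/n^2)\qquad(m\ge1);
\]
see \cite[(I.5.6)]{FS10}. Let $\nu(t)$ be the number of eigenvalues of $W$ in $[2-t,\infty)$. For $\eta\le t\le1$, take $m=\lfloor1/t\rfloor$. Then $1/(2t)\le m\le n^{2/3}$ and $(1-t/2)^{2m}\ge1/4$, so $\nu(t)\le4\Tr(W/2)^{2m}$. Together with $\nu(t)\le n$, this gives
\[
    \bbE\nu(t)\le Cn\min\{t^{3/2},1\}\qquad(t\ge\eta).
\]
On $\cE$ we have $z-\lambda_j(W)\ge\max\{\eta,2-\lambda_j(W)\}$ for all $j$, and therefore
\[
    \Tr R^q\le q\int_\eta^\infty\nu(t)\,t^{-q-1}\,dt.
\]
The expectation of the right side is at most $Cn$ for $q=1$, and at most $Cn\eta^{-1/2}=C\eta^{-2}$ for $q=2$.
\end{proof}

\end{document}
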